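\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[subsection]{Definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{note}[subsection]{Note}

\newcommand{\R}{\mathbb R}
\newcommand{\card}{\operatorname{card}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{The number of optimal quantizers for distributions on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be a Borel probability measure on $\R$ with finite second moment, $V_n$ its $n$th quantization error, and $N_n$ the number of its optimal sets of $n$-means. For a nonuniform Cantor distribution studied by L.~Roychowdhury, the numbers $N_n$ run through rows of Pascal's triangle. We ask what they can be in general. Suppose that $V_n-V_{n+1}$ takes a given positive value exactly for $m\le n<m+d$. We prove that $N_{m+j}\ge\binom dj$ for $0\le j\le d$, and that $\sum_{j=0}^dN_{m+j}z^j$ has only real zeros if its coefficients are finite. Conversely, every real-rooted polynomial with positive integer coefficients arises in this way up to a positive integer factor, and the factor cannot always be omitted. These results come from a complete description of the finite graphs formed by the cells of tied optimal quantizers. We also show that every sequence of positive integers beginning with $1$ is the sequence $(N_n)$ of an absolutely continuous distribution. For a Cantor distribution generated by two similarities, with all $N_n$ finite, the order of $\log\max_{k\le n}N_k$ is either $n$ or $n/\sqrt{\log n}$. A counterexample shows that both the binomial bound and the reality of the zeros fail in the plane.
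\end{abstract}

\maketitle

\section{Introduction}

A quantizer replaces a random quantity by one of finitely many values, chosen to make the mean squared error small. The history of the subject and its role in signal compression are surveyed in \cite{GN}, and the mathematical theory is developed in \cite{GL1}. In statistics the same problem is called $k$-means clustering. For a log-concave density on the line, the best quantizer of each size is unique (see \cite{K} and \cite[Section~5]{GL1}). For fractal distributions there can be a great many best quantizers, and this paper is about their number.

Let $P$ be a Borel probability measure on $\R$ with finite second moment. The \emph{distortion error} of a finite set $\alpha$ is $V(P;\alpha):=\int\min_{a\in\alpha}(x-a)^2\,dP(x)$. Its minimum over the sets with at most $n$ points is the \emph{$n$th quantization error} $V_n$, which tends to zero. A minimizing set is an \emph{optimal set of $n$-means}. For $n\le\card(\supp P)$, we write $N_n$ for the number of such sets, which may be infinite. Each of them has exactly $n$ points, its Voronoi regions have positive measure and boundaries of measure zero, and each of its points is the mean of its own region (see \cite[Theorems~4.1 and~4.2]{GL1}).

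Let $S_1(x)=s_1x$ and $S_2(x)=s_2x+1-s_2$, where $s_1,s_2>0$ and $s_1+s_2<1$, and let $(p_1,p_2)$ be a positive probability vector. By a \emph{Cantor distribution} we mean the probability measure satisfying
\[P=p_1P\circ S_1^{-1}+p_2P\circ S_2^{-1}.\]
For $s_1=s_2=\frac13$ and $p_1=\frac12$, Graf and Luschgy \cite{GL2} found all the optimal sets, and their number is a binomial coefficient. For $s_1=\frac14$, $s_2=\frac12$ and $p_1=\frac14$, L.~Roychowdhury \cite{R1} gave an induction formula for the optimal sets and tabulated $N_n$ for $5\le n\le82$. The table consists of rows of Pascal's triangle. For instance, $V_9,V_{10},V_{11},V_{12}$ are in arithmetic progression, and $N_9,\dots,N_{12}$ are $1,3,3,1$. The induction formula explains this: three intervals are equally worth splitting, and any subset of them may be split. But \cite{R1} also shows that the formula fails for some Cantor distributions. So it is natural to ask:

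\smallskip
\emph{How much of Pascal's triangle remains when there is no induction formula, and which tables of numbers $N_n$ can occur at all?}
\smallskip

Optimal sets and centroidal Voronoi tessellations have been counted for other particular distributions (see \cite{DR,R2,RR}), and optimal matchings on the line are counted in \cite{CES}. We know of no earlier result on the numbers $N_n$ for an arbitrary distribution. The closest general results are the quadrangle inequality of Wu \cite{W} and the convexity of $n\mapsto V_n$ for finite data on the line, which follows from it by exchanging pieces of paths (see \cite{AST,G}). We borrow both the inequality and the exchange.

Call $\{m,\dots,m+d\}$ a \emph{run} if it is the set of minimizers of $V_n+\lambda n$ for some $\lambda>0$, and call $(N_m,\dots,N_{m+d})$ its \emph{row}. The runs with $d\ge1$ are the maximal stretches on which $V_n$ decreases in arithmetic progression. The paper is arranged as follows. Theorem~\ref{Th1} shows that, for every $P$, each row is entry by entry at least the row of Pascal's triangle of the same length, and that a row with finite entries is the list of coefficients of a polynomial with only real zeros. Thus the table in \cite{R1} is the smallest one compatible with its quantization errors. Theorem~\ref{Th2} determines all the ways in which finitely many optimal sets can be tied along a run: their cells form a graph without nested edges, and every such graph occurs, even for a uniform distribution on a finite set. Theorem~\ref{Th3} deduces that, up to a constant factor, reality of the zeros is the only restriction on a finite row. The factor is sometimes needed, because there are totally positive algebraic integers of small trace. Theorem~\ref{Th4} shows that if the errors $V_n$ are left free, then every sequence of positive integers with $N_1=1$ occurs. In Section~\ref{sec6} we find the order of growth of $\log\max_{k\le n}N_k$ for every Cantor distribution with all $N_n$ finite, whether or not the induction formula holds for it. Section~\ref{sec7} gives a sharp Fibonacci bound for the row sums of a finitely supported distribution. In Section~\ref{sec8} we show that Theorem~\ref{Th1} fails in the plane.

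\section{Preliminaries}

Let $Q(u):=\inf\{x:P((-\infty,x])\ge u\}$, $0<u<1$, be the quantile function of $P$. For $0\le u<v\le1$, put
\[a(u,v):=\frac1{v-u}\int_u^vQ,\qquad e(u,v):=\int_u^v\big(Q-a(u,v)\big)^2,\qquad e(u,u):=0.\]
An \emph{$n$-partition} is a sequence $\pi=(u_0,\dots,u_n)$ with $0=u_0<\dots<u_n=1$. Its \emph{cuts} are $u_1,\dots,u_{n-1}$, its \emph{cells} are the intervals $(u_{i-1},u_i)$, and its \emph{means} are $a_i:=a(u_{i-1},u_i)$. We write $|\pi|:=n$ and $e(\pi):=\sum_ie(u_{i-1},u_i)$.

\begin{lemma}\label{bij}
Every $n$-partition satisfies $e(\pi)\ge V_n$. If $n\le\card(\supp P)$, then taking means is a bijection from the $n$-partitions with $e(\pi)=V_n$, which we call optimal, to the optimal sets of $n$-means. Moreover, $Q$ is not constant on any neighborhood of a cut of an optimal partition.
\end{lemma}

\begin{proof}
We have $V_n\le\int_0^1\min_i(Q-a_i)^2\le e(\pi)$. Let $\{a_1<\dots<a_n\}$ be an optimal set, and let $t_i:=\frac12(a_i+a_{i+1})$. The cuts $u_i:=P((-\infty,t_i])$ define a partition with means $a_i$ and with $e(\pi)=V_n$. Here $Q\le t_i$ to the left of $u_i$, and $Q>t_i$ to the right of it. Conversely, if $e(\pi)=V_n$, then the means of $\pi$ form an optimal set, and $Q$ maps almost all of the $i$th cell into the $i$th Voronoi region. As the points $t_i$ are not atoms, $\pi$ is the partition just described.
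\end{proof}

The next lemma is the quadrangle inequality (see \cite{W,G}). We repeat the proof because we need the case of equality.

\begin{lemma}\label{quad}
If $0\le t<u\le v<w\le1$, then $e(t,v)+e(u,w)\le e(t,w)+e(u,v)$. The inequality is strict unless $Q$ is constant on $(t,w)$.
\end{lemma}

\begin{proof}
For $u=v$ this is the decomposition of the variance, and equality requires $a(t,v)=a(v,w)$. Let $u<v$, $x:=a(t,w)$ and $y:=a(u,v)$. By reflection, we can assume that $x\le y$. Then
\begin{align*}
e(t,v)+e(u,w)&\le\int_t^v(Q-x)^2+\int_u^w(Q-y)^2\\
&=e(t,w)+e(u,v)+\int_v^w\big((Q-y)^2-(Q-x)^2\big).
\end{align*}
The last integral is at most zero, since $Q\ge y\ge x$ on $(v,w)$. Equality requires $a(t,v)=x$, and so again $a(t,v)=a(v,w)$. As $Q$ is monotone, it is then constant on $(t,w)$.
\end{proof}

\begin{note}
For $\lambda>0$, the run $R_\lambda$ is the set of integers $n\ge1$ which minimize $V_n+\lambda n$. It is finite and nonempty, and its elements do not exceed $\card(\supp P)$. A partition is \emph{$\lambda$-optimal} if it minimizes $e(\pi)+\lambda|\pi|$ among all partitions. By Lemma~\ref{bij}, the $\lambda$-optimal partitions correspond to the optimal sets of $n$-means with $n\in R_\lambda$. When they are finite in number, we put
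\[Z_\lambda(z):=\sum_{n\in R_\lambda}N_nz^n,\]
and we call $z^{-\min R_\lambda}Z_\lambda(z)$ a \emph{row polynomial} of $P$.
\end{note}

\begin{defi}
Let $G$ be a finite directed graph whose vertices are real numbers, at least two in number, and whose edges $(u,v)$ satisfy $u<v$. A \emph{full path} is a path from the least vertex to the greatest one. We call $G$ \emph{nonnesting} if every vertex lies on a full path and there are no two edges $(t,w)$, $(u,v)$ with $t<u<v<w$. We put $Z_G(z):=\sum z^{|\pi|}$, where $\pi$ ranges over the full paths and $|\pi|$ is the number of edges.
\end{defi}

Orderings without nested edges are the one-queue layouts of \cite{HR}. The condition says that any two edges $(u,v)$ and $(u',v')$ satisfy
\begin{equation}\label{mono}
u<u'\implies v\le v',\qquad\text{and}\qquad v<v'\implies u\le u'.
\end{equation}
When the vertices are labelled $0,1,\dots,L$, we denote by $l_j$ and $r_j$ the least and the greatest $i$ for which $(i,j)$ is an edge. By \eqref{mono}, $r_{j-1}\le l_j$ for $j\ge2$.

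\section{The number of optimal sets along a run}

In this section, we give a proposition and a lemma from which Theorem~\ref{Th1} follows.

\begin{prop}\label{tight}
The cells of a finite nonempty family of $\lambda$-optimal partitions are the edges of a nonnesting graph, and every full path of this graph is a $\lambda$-optimal partition.
\end{prop}

\begin{proof}
Give a cell $(u,v)$ the weight $e(u,v)+\lambda$. If two $\lambda$-optimal partitions pass through $u$, then their parts to the left of $u$ have the same weight $\varphi(u)$, since otherwise the heavier part could be replaced by the lighter one. So each edge $(u,v)$ has weight $\varphi(v)-\varphi(u)$, and each full path has the minimal weight $\varphi(1)$.

Suppose that $(t,w)$ is a cell of $\pi$ and $(u,v)$ is a cell of $\pi'$, where $\pi,\pi'$ belong to the family and $t<u<v<w$. Form one partition by following $\pi$ up to $t$ and $\pi'$ from $v$ on, and another by following $\pi'$ up to $u$ and $\pi$ from $w$ on. By Lemma~\ref{bij}, $Q$ is not constant on $(t,w)$. Hence, by Lemma~\ref{quad}, the two new partitions have smaller total weight than $\pi$ and $\pi'$, which is a contradiction.
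\end{proof}

If there are finitely many $\lambda$-optimal partitions, we write $G_\lambda(P)$ for the graph formed by all of them, so that $Z_\lambda=Z_{G_\lambda(P)}$.

The following lemma is of a type known from the theory of total positivity and cylindrical networks (compare \cite{A,BS,GP}). We give a direct proof.

\begin{lemma}\label{real}
If $G$ is nonnesting, then $Z_G$ has only real zeros.
\end{lemma}

\begin{proof}
Label the vertices $0,\dots,L$, and fix $z\ne0$ with argument $\theta\in(0,\pi)$. Put $f_0:=1$ and $f_j:=z\sum f_i$, where the sum is over the edges $(i,j)$. Then $f_L=Z_G(z)$. We show by induction that the numbers $f_j$ are nonzero and have real arguments $0=\theta_0\le\theta_1\le\cdots$ such that
\[\theta_{l_j}+\theta\le\theta_j\le\theta_{r_j}+\theta\qquad(j\ge1).\]
For $j=1$ take $\theta_1=\theta$. For $j\ge2$, the induction hypothesis gives
\[\theta_{r_j}\le\theta_{j-1}\le\theta_{r_{j-1}}+\theta\le\theta_{l_j}+\theta.\]
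So the terms of the sum defining $f_j$ lie in the sector with arguments between $\theta_{l_j}$ and $\theta_{r_j}$, whose opening is at most $\theta<\pi$. Their sum is therefore nonzero and lies in the same sector. This defines $\theta_j$, and $\theta_j\ge\theta_{l_j}+\theta\ge\theta_{j-1}$. Thus the real polynomial $Z_G$ has no zero in the upper half-plane.
\end{proof}

We can now prove the first main theorem.

\begin{theorem}\label{Th1}
Let $P$ be a Borel probability measure on $\R$ with finite second moment, and let $\lambda>0$. Then $R_\lambda=\{m,\dots,m+d\}$ for some $m\ge1$ and $d\ge0$, and $V_n-V_{n+1}=\lambda$ if and only if $m\le n<m+d$. Moreover:
\begin{itemize}
\item[(i)] If $N_m,\dots,N_{m+d}$ are finite, then all zeros of $\sum_{j=0}^dN_{m+j}z^j$ are real and negative, and the sequence $N_{m+j}/\binom dj$ is log-concave.
\item[(ii)] In every case, $N_{m+j}\ge\binom dj$ for $0\le j\le d$. If equality holds for one $j$ with $0<j<d$, then it holds for all $j$.
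\end{itemize}
\end{theorem}

\begin{proof}
Let $m$ and $m+d$ be the least and the greatest element of $R_\lambda$. Take any finite family of $\lambda$-optimal partitions having members of both these sizes, and let $G$ be its graph. By Proposition~\ref{tight},
\[Z_G(z)=z^m\sum_{j=0}^db_j\binom djz^j,\qquad b_j\binom dj\le N_{m+j},\qquad b_0,b_d\ge1.\]
By Lemma~\ref{real}, the sum has only negative zeros. So all $b_j$ are positive, and $R_\lambda$ consists of consecutive integers. By Newton's inequalities, $\log b_j$ is concave in $j$. It is therefore nonnegative, and if it vanishes for one $j$ with $0<j<d$, then it vanishes identically. Since the family was arbitrary, this gives (ii). Taking the family of all $\lambda$-optimal partitions gives (i).

If $n,n+1\in R_\lambda$, then $V_n-V_{n+1}=\lambda$. Conversely, let $V_n-V_{n+1}=\lambda$, so that $V_n>0$. The continuous function
\[\mu\mapsto\min_{k\le n}(V_k+\mu k)-\min_{k>n}(V_k+\mu k)\]
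is positive for small $\mu>0$ and negative for large $\mu$. At a zero $\mu$, the run $R_\mu$ contains an integer at most $n$ and an integer greater than $n$. Hence it contains $n$ and $n+1$, and $\mu=\lambda$.
\end{proof}

In particular, every $n\le\card(\supp P)$ belongs to some run.

\section{Distributions with prescribed ties}

In this section, we prove the converse of Proposition~\ref{tight} and apply it to row polynomials.

Fix a nonnesting graph $G$ with vertices $0,\dots,L$, where $L\ge2$, and positive masses $m_1,\dots,m_L$ with sum $1$. For $x_1\le\dots\le x_L$, let $P$ put the mass $m_i$ at $x_i$. We identify the vertex $v$ with the point $m_1+\dots+m_v$ of $[0,1]$. Then $e(u,v)$ is defined for vertices $u\le v$, and $e(v-1,v)=0$. For $1\le i\le j\le L-1$, put
\[\delta(i,j):=e(i-1,j+1)+e(i,j)-e(i-1,j)-e(i,j+1).\]
By Lemma~\ref{quad}, $\delta(i,j)\ge0$, with strict inequality if $x_i<x_{j+1}$. Put also
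\[\omega(i,j):=\begin{cases}1&\text{if some edge $(u,v)$ satisfies $u<i\le j<v$,}\\0&\text{if some edge $(u,v)$ satisfies $i\le u<v\le j$,}\\ \frac12&\text{otherwise.}\end{cases}\]
The first two cases exclude each other because $G$ is nonnesting. The \emph{price} of a vertex $v$, $0<v<L$, is
\[\lambda_v:=\sum_{i\le v\le j}\omega(i,j)\,\delta(i,j).\]

\begin{lemma}\label{price}
Among the partitions whose cuts are vertices, every full path of $G$ minimizes $e(\pi)+\sum\lambda_v$, where the sum is over the cuts of $\pi$. If $x_1<\dots<x_L$, then there are no other minimizers.
\end{lemma}

\begin{proof}
Induction on $v-u$ gives $e(u,v)=\sum_{u<i\le j<v}\delta(i,j)$. Let $k=k(i,j)$ be the number of cuts of $\pi$ in $[i,j]$. Then $e(\pi)$ is the sum of $\delta(i,j)$ over the pairs with $k=0$, and $\sum\lambda_v=\sum k\omega\delta$. Therefore,
\begin{equation}\label{iden}
e(\pi)+\sum\lambda_v=\sum_{i\le j}\omega\delta+\sum_{k=0}(1-\omega)\delta+\sum_{k\ge2}(k-1)\omega\delta.
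\end{equation}
The first sum on the right does not depend on $\pi$, and the other two are nonnegative. For a full path, $k=0$ implies $\omega=1$, and $k\ge2$ implies $\omega=0$. This proves the first statement.

If $x_1<\dots<x_L$, then all $\delta(i,j)$ are positive, and every minimizer satisfies the same two implications. Let $(u,v)$ be one of its cells. There is an edge $(u',v')$ with $u'\le u<v\le v'$: for $v\ge u+2$ use $k(u+1,v-1)=0$, and for $v=u+1$ use any full path. There is also an edge $(u'',v'')$ with $u\le u''<v''\le v$: for $0<u<v<L$ use $k(u,v)=2$, for $u=0$ take an edge ending at $v$, and for $v=L$ take an edge starting at $u$.

These two edges are not nested. By symmetry, we can assume that $u'=u''=u$. If $v$ equals $v'$ or $v''$, then $(u,v)$ is an edge. Otherwise $v''<v<v'$, and \eqref{mono} shows that an edge ending at $v$ must start at $u$. So every cell is an edge of $G$.
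\end{proof}

It remains to place the points so that all prices are equal. As in the classical existence proofs for market equilibria, we use the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}. It states that closed subsets $A_1,\dots,A_k$ of the simplex $\{\gamma\in\R^k:\gamma_v\ge0,\ \sum\gamma_v=1\}$ have a common point, provided that every $\gamma$ in the simplex belongs to some $A_v$ with $\gamma_v>0$.

\begin{theorem}\label{Th2}
Up to an increasing relabelling of the vertices, the finite graphs $G_\lambda(P)$ are exactly the nonnesting graphs. More precisely, let $G$ be nonnesting with $L+1$ vertices, and let $m_1,\dots,m_L$ be positive with sum $1$. Then there are $x_1<\dots<x_L$ and $\lambda>0$ such that the distribution $P$ with mass $m_i$ at $x_i$ satisfies $G_\lambda(P)=G$.
\end{theorem}

\begin{proof}
By Proposition~\ref{tight}, only the second statement needs proof, and the case $L=1$ is trivial. For $\gamma=(\gamma_1,\dots,\gamma_{L-1})$ in the simplex, put $x_1:=0$ and $x_{v+1}:=x_v+\gamma_v$. The prices are continuous in $\gamma$. Hence the set $A_v$ of those $\gamma$ for which $\lambda_v$ is a largest price is closed.

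Fix $\gamma$. The largest price is positive, since $\lambda_v\ge\frac12\delta(v,v)>0$ whenever $\gamma_v>0$. Let $v$ be a vertex of largest price, and take a full path with consecutive vertices $u<v<w$. Assign each of $x_{u+1},\dots,x_w$ to the nearer of the means $a(u,v)$ and $a(v,w)$, and to the first one in case of a tie. This does not increase $e(\pi)$. It either removes the cut $v$, or replaces it by a cut $v'$ with $\gamma_{v'}>0$. By Lemma~\ref{price}, the first alternative would give $\lambda_v\le0$. So the second holds, and the same lemma gives $\lambda_{v'}\ge\lambda_v$. Thus $\gamma\in A_{v'}$ and $\gamma_{v'}>0$.

Consequently, there is a $\gamma$ for which all prices have the same value $\lambda>0$. By Lemma~\ref{bij}, the cuts of a $\lambda$-optimal partition are vertices. Hence, by Lemma~\ref{price}, all full paths of $G$ are $\lambda$-optimal. Every vertex lies on one of them, so Lemma~\ref{bij} gives $x_1<\dots<x_L$. By Lemma~\ref{price}, there are no other $\lambda$-optimal partitions.
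\end{proof}

\begin{remark}
Atoms are not essential. Let $X$ have the distribution $P$ just constructed, let $Y$ be an independent centered Cantor random variable, and let $P_\varepsilon$ be the distribution of $X+\varepsilon Y$. The optimal sets belonging to the run $R_\lambda$ of $P_\varepsilon$ have bounded size and lie in a bounded interval. Any limit of them as $\varepsilon\to0$ is an optimal set of the same size belonging to the run $R_\lambda$ of $P$, and its Voronoi boundaries avoid the points $x_i$. So, for small $\varepsilon$, all $\lambda$-optimal partitions for $P_\varepsilon$ have their cuts at vertices. On such partitions, $e(\pi)$ has merely increased by the constant $\varepsilon^2E(Y^2)$. Thus $G_\lambda(P_\varepsilon)=G$.
\end{remark}

We need two lemmas to pass from graphs to polynomials. The first uses the classical continued fraction algorithm of Stieltjes.

\begin{lemma}\label{stieltjes}
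Let $f$ have positive integer coefficients and only real zeros. Then $Z_G=Cz^mf$ for some nonnesting graph $G$ and some positive integers $C$ and $m$.
\end{lemma}

\begin{proof}
Joining nonnesting graphs end to end multiplies their polynomials, and $k$ parallel paths of length two give $kz^2$. So it is enough to obtain, up to a power of $z$, a positive rational multiple of each irreducible factor of $f$. We can thus assume that $f$ has rational coefficients and simple negative zeros, and that $f(0)=1$.

Call a pair $(f,g)$ of rational polynomials \emph{good} if $f(0)=g(0)=1$, $d:=\deg f\ge1$, $\deg g\in\{d-1,d\}$, and the zeros $\xi_i$ of $f$ and $\eta_i$ of $g$ satisfy $0>\xi_1>\eta_1>\xi_2>\eta_2>\cdots$. The pair $(f,f'/f'(0))$ is good. For a good pair, write $f=g+\kappa zh$ with
\[\kappa:=\sum|\xi_i|^{-1}-\sum|\eta_i|^{-1}>0.\]
Then $h(0)=1$, and $h$ has degree $d-1$ and positive leading coefficient; when $\deg g=d$, this is because $\prod|\xi_i|^{-1}>\prod|\eta_i|^{-1}$. The sign of $h(\eta_i)$ is $(-1)^{i-1}$. So $h$ has a zero between any two consecutive $\eta_i$, and one more below $\eta_{d-1}$ if $\deg g=d-1\ge1$. Hence either $g=h=1$, or $(g,h)$ is a good pair with a smaller sum of degrees. By iteration, there are positive rationals $\kappa_k$ such that $f$ is a term of the sequence
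\[h_{-1}=h_0=1,\qquad h_k=h_{k-1}+\kappa_kzh_{k-2}.\]

We now build the graph. Before step $k$, the polynomials counting the paths from $0$ to the two greatest vertices $A<B$ will be $h_{k-1}$ and $zh_{k-2}$, multiplied by a common monomial. Start with the single edge $(A,B)=(0,1)$. If $\kappa_k=a/b$ with positive integers $a,b$, append vertices
\[y_1<\dots<y_{2b+a}<D<A'<B'.\]
Join $A$ to $y_1,\dots,y_{2b}$, and $B$ to the remaining $y_i$. Then join $y_1,\dots,y_b$ to $D$, the remaining $y_i$ to $A'$, and $D$ to $B'$. The polynomials at $A'$ and $B'$ are $h_k$ and $zh_{k-1}$, multiplied by $bz^2$ and the old monomial. In the order in which the edges are created, both endpoints are nondecreasing, so no two edges are nested. When $h_k=f$, delete the vertices which are not on a path from $0$ to $A'$.
\end{proof}

The next bound has the same form as the trace bound of McKee and Yatsyna \cite{MY} for connected positive definite integer matrices. The division of the graph into levels is an idea from \cite{HR}.

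\begin{lemma}\label{trace}
Let $G$ be nonnesting and $Z_G=z^mf$, where $f(0)=1$ and $f$ is irreducible over $\mathbb Q$ of degree $d\ge1$. Then $f'(0)\ge2d-1$.
\end{lemma}

\begin{proof}
If a vertex other than the first and the last lies on all full paths, then $G$ consists of two nonnesting graphs joined end to end. By irreducibility, one of them satisfies the hypothesis with the same $f$. So we can assume that there is no such vertex.

Label the vertices $0,\dots,L$, and let the \emph{level} of a vertex be its distance from $0$. Since $l_j$ is nondecreasing in $j$, induction shows that the level is nondecreasing too. Let $t_i$ be the greatest vertex of level $i$, for $0\le i\le m$. Then $(t_i,t_{i+1})$ is an edge, since otherwise an edge leaving $t_i$ would be nested in an edge from level $i$ to $t_{i+1}$. As $f(0)=1$, the path $\tau:=(t_0,\dots,t_m)$ is the only full path with $m$ edges. An edge with both ends in level $i$ must end at $t_i$, since otherwise it would be nested in $(t_{i-1},t_i)$.

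A \emph{detour} is a path from some $t_a$ to some $t_b$, $a<b$, which is not an edge of $\tau$ and has no other vertex on $\tau$. Only its last edge can stay within a level, and that edge must do so, by the uniqueness of $\tau$. So a detour has the form
\[(y_a,y_{a+1},\dots,y_b,t_b),\]
where $y_a=t_a$, and $y_i<t_i$ has level $i$ for $i>a$. A full path with $j$ detours has $m+j$ edges. Hence $f'(0)$ is the number of detours, and some full path has $d$ detours. Let the $j$th of them go from $t_{a_j}$ to $t_{b_j}$. It suffices to find, for each $j\ge2$, another detour ending at some $t_b$ with $b_{j-1}<b\le b_j$.

Some full path avoids $t_{b_{j-1}}$, so there is a detour $y$ from $t_a$ to $t_b$ with $a<b_{j-1}<b$. Notice that $a<a_j$. If $b\le b_j$, we are done. Let $b>b_j$, and let $y'$ be the $j$th detour. We have $y'_{a_j}>y_{a_j}$. On the other hand, \eqref{mono} applied to the edges $(y'_{b_j},t_{b_j})$ and $(y_{b_j},y_{b_j+1})$ gives $y'_{b_j}\le y_{b_j}$. Let $i>a_j$ be the first index with $y'_i\le y_i$. Since $y'_{i-1}>y_{i-1}$, \eqref{mono} gives $y'_i=y_i$. Following $y$ up to this vertex and $y'$ afterwards, we get a detour from $t_a$ to $t_{b_j}$, as required.
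\end{proof}

\begin{theorem}\label{Th3}
Let $f$ be a polynomial with positive integer coefficients. Some positive integer multiple of $f$ is a row polynomial of a distribution on $\R$ if and only if $f$ has only real zeros. In that case, the distribution can be taken uniform on a finite set. There is an $f$ of degree $10$ with only real zeros which is not itself a row polynomial of any distribution on $\R$.
\end{theorem}

\begin{proof}
The first two statements follow from Theorem~\ref{Th1}, Lemma~\ref{stieltjes} and Theorem~\ref{Th2}. By McKee and Smyth \cite{MS}, there is an algebraic integer of degree $10$ and trace $18$ whose conjugates $\beta_1,\dots,\beta_{10}$ are all real and positive. The polynomial $f(z):=\prod(1+\beta_iz)$ is irreducible and has positive integer coefficients. Since $f(0)=1$ and $f'(0)=18<19$, Proposition~\ref{tight} and Lemma~\ref{trace} show that it is not a row polynomial.
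\end{proof}

\section{Distributions with a prescribed number of optimal sets for all $n\ge2$}

Theorem~\ref{Th1} restricts the numbers $N_n$ where $V_n$ decreases by equal amounts. In this section, we show that there is no restriction on the sequence $(N_n)$ by itself, apart from $N_1=1$.

Call a $C^\infty$ function $\Gamma$ on $[0,1]$ \emph{admissible} if $\Gamma''>0$, and $\Gamma(u)=u^2/2$ near $0$ and near $1$. Then $Q=\Gamma'$ is the quantile function of a distribution on $[0,1]$, and $e(\pi)=\int Q^2-g_\Gamma(\pi)$, where
\[g_\Gamma(\pi):=\sum_{i=1}^n\frac{(\Gamma(u_i)-\Gamma(u_{i-1}))^2}{u_i-u_{i-1}}.\]
So the optimal $n$-partitions are the maximizers of $g_\Gamma$. This function extends continuously to the compact set $0\le u_1\le\dots\le u_{n-1}\le1$. As $V_n<V_{n-1}$, its maximizers lie in the interior. Since all slopes are in $[0,1]$, we have $|g_\Gamma-g_{\tilde\Gamma}|\le4n\|\Gamma-\tilde\Gamma\|_\infty$. This gives the following stability property.
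\begin{itemize}
\item[(S)] If an admissible $\tilde\Gamma$ is uniformly close enough to $\Gamma$, then its optimal $n$-partitions lie in any given neighborhood of the set of optimal $n$-partitions of $\Gamma$.
\end{itemize}

\begin{lemma}\label{first}
Let $\Gamma$ be admissible. An optimal partition, including its number of cells, is determined by its first cut. For $n\ge2$, the first cut of any optimal $(n+1)$-partition is smaller than that of any optimal $n$-partition.
\end{lemma}

\begin{proof}
The equation $\partial g_\Gamma/\partial u_i=0$ reads $a_{i+1}=2Q(u_i)-a_i$. It determines $u_{i+1}$ from $u_{i-1}$ and $u_i$, because $a(u_i,\cdot)$ is strictly increasing. This proves the first statement.

Let $(u_0,\dots,u_n)$ and $(u'_0,\dots,u'_{n+1})$ be optimal. Then $u_1\ne u'_1$. Suppose that $u_1<u'_1$. As $u'_n<u_n$, there is an $i$ with $1\le i<n$ and $u_i<u'_i<u'_{i+1}\le u_{i+1}$. By Lemma~\ref{quad}, exchanging the two partitions after the index $i$ does not increase the sum of their errors. So $(u_0,\dots,u_i,u'_{i+1},\dots,u'_{n+1})$ is an optimal $(n+1)$-partition with first cut $u_1$, which contradicts the first statement.
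\end{proof}

\begin{lemma}\label{surgery}
Let $\Gamma$ be admissible, $n\ge2$ and $K\ge1$. Let $\tau\le1$ exceed the first cut of every optimal $n$-partition. Then there is an $\eta>0$ with the following property: arbitrarily close to $\Gamma$ in the uniform norm, there are admissible functions which equal $\Gamma$ outside $[\eta,\tau-\eta]$ and have exactly $K$ optimal $n$-partitions.
\end{lemma}

\begin{proof}
The first cuts of the optimal $n$-partitions form a compact set, which lies in $(\eta,\tau-\eta)$ for some $\eta>0$. Let $u^*$ be the greatest of them, and let $\pi^*$ be its partition. Add to $\Gamma$ a small multiple of a smooth function which is positive on $(\eta,u^*)$ and zero elsewhere. The derivative of $g_\Gamma(\pi)$ with respect to the value $\Gamma(u_i)$ is $2(a_i-a_{i+1})<0$. So no value of $g_\Gamma$ increases, the value at $\pi^*$ is unchanged, and the values at the other optimal $n$-partitions decrease. We can therefore assume that $\pi^*=(0,u^*,u_2^*,\dots,u_n^*)$ is the only optimal $n$-partition. Put $M:=g_\Gamma(\pi^*)$ and $y^*:=\Gamma(u^*)$.

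The Hessian of $g_\Gamma$ at $\pi^*$ is negative semidefinite and tridiagonal. Its entries next to the diagonal are
\[\frac{2(Q(u_i)-a_i)(a_i-Q(u_{i-1}))}{u_i-u_{i-1}}>0.\]
Hence a vector in its kernel with first coordinate zero is the zero vector, and the Hessian in the variables $u_2,\dots,u_{n-1}$ is negative definite. Let $H(u,y,u_2,\dots,u_{n-1})$ be the expression $g_\Gamma$ with $u_1$ replaced by $u$ and $\Gamma(u_1)$ replaced by $y$. By the implicit function theorem, there is a small closed ball $B$ about $(u_2^*,\dots,u_{n-1}^*)$ such that, for $(u,y)$ near $(u^*,y^*)$, the maximum
\[\Phi(u,y):=\max_BH(u,y,\cdot)\]
is attained at a single point and is smooth in $(u,y)$. For $n=2$ we simply have $\Phi=H$.

The function $\Phi-H(\cdot,\cdot,u_2^*,\dots,u_{n-1}^*)$ is nonnegative and vanishes at $(u^*,y^*)$. At this point, therefore, $\Phi_y=2(a_1-a_2)<0$, and the Hessian of $\Phi$ is at least the positive definite form
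\[\frac2{u^*}(dy-a_1\,du)^2+\frac2{u_2^*-u^*}(dy-a_2\,du)^2.\]
It follows that the level curve $\Phi=M$ is, over a small interval $J$ about $u^*$, the graph of a smooth function $\psi$ with $\psi''>0$, and that $\Phi<M$ just above this graph. By the uniqueness of $\pi^*$, we have $\Gamma\ge\psi$ on $J$, with equality only at $u^*$. Writing $h:=u-u^*$, we get $\Gamma-\psi=O(h^2)$ and $(\Gamma-\psi)'=O(|h|)$.

We now use a logarithmic cutoff. Fix a smooth $\chi_0:\R\to[0,1]$ which is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For small $\varepsilon,\rho>0$, put $\chi(u):=\chi_0(\varepsilon\log(|h|/\rho))$, with $\chi(u^*)=0$. Then $|h\chi'|+|h^2\chi''|=O(\varepsilon)$, uniformly in $\rho$. Let $\hat\Gamma:=\psi+\chi(\Gamma-\psi)$ for $|h|\le\rho$, and $\hat\Gamma:=\Gamma$ elsewhere. For $|h|\le\rho$,
\[\hat\Gamma''=(1-\chi)\psi''+\chi\Gamma''+O(\varepsilon)>0.\]
So $\hat\Gamma$ is admissible, $\|\hat\Gamma-\Gamma\|_\infty=O(\rho^2)$, $\hat\Gamma\ge\psi$ on $J$, and $\hat\Gamma=\psi$ on an interval about $u^*$. Choose $K$ points in that interval. Add to $\hat\Gamma$ a small multiple of a smooth nonnegative function which vanishes exactly at these points and for $|h|\ge\rho$. The result $\tilde\Gamma$ is admissible, and $\tilde\Gamma\ge\psi$ on $J$ with equality at exactly $K$ points.

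For partitions with cuts in $J\times B$, we have $g_{\tilde\Gamma}\le\Phi(u,\tilde\Gamma(u))\le M$, and exactly $K$ of them attain the value $M$. By (S), there are no optimal $n$-partitions outside $J\times B$ when $\rho$ and the last perturbation are small.
\end{proof}

\begin{theorem}\label{Th4}
Let $K_1=1,K_2,K_3,\dots$ be any positive integers. There is an absolutely continuous distribution on $[0,1]$, with a density that is positive and $C^\infty$ on $(0,1]$, for which $N_n=K_n$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Start with $\Gamma_1(u):=u^2/2$ and $\tau_1:=1$. Suppose that $\Gamma_{n-1}$ is admissible and has exactly $K_k$ optimal $k$-partitions for each $k<n$. For $n\ge3$, let $\tau_{n-1}$ be the smallest of all their cuts. By Lemma~\ref{first}, we can apply Lemma~\ref{surgery} with $\tau=\tau_{n-1}$ and $K=K_n$. We choose the resulting $\Gamma_n$ so close to $\Gamma_{n-1}$ that
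\[|\Gamma_n(u)-\Gamma_{n-1}(u)|\le2^{-n-1}u^2\qquad(0\le u\le1),\]
and that the optimal $k$-partitions are unchanged for $k<n$. The latter is possible by (S), because the function is not altered near their cuts.

The limit $\Gamma$ is convex, equals $\Gamma_n$ on $[\tau_n,1]$, and satisfies $\frac14u^2\le\Gamma(u)\le\frac34u^2$. Let $P$ have the left derivative of $\Gamma$ as its quantile function. The optimal $n$-partitions of $\Gamma_n$ remain optimal in the limit, so $e(0,\tau_n)\le V_n\to0$ for $P$. By the two quadratic bounds, $\Gamma$ is not affine on any interval $(0,\tau)$. Hence $\tau_n\to0$.

It follows that each partition satisfies $g_\Gamma(\pi)=g_{\Gamma_k}(\pi)$ for all large $k$. So no new optimal partitions appear in the limit, and $N_n=K_n$. It also follows that $Q=\Gamma'$ is smooth with $Q'>0$ on $(0,1]$. Since $Q(0+)=0$ and $Q(1)=1$, the density is as stated.
\end{proof}

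\section{Some consequences for Cantor distributions}\label{sec6}

In this section, $P$ is any Cantor distribution. Put $w_i:=p_is_i^2$, let $t>0$ solve $w_1^t+w_2^t=1$, and put $q_i:=w_i^t$. For a word $\sigma$ over $\{1,2\}$, let $w_\sigma$ and $q_\sigma$ be the corresponding products. The symbol $\asymp$ denotes equality up to positive factors depending only on $P$.

We first give a condition for finiteness. It covers all Cantor distributions with $p_1/s_1=p_2/s_2$, and in particular the counterexample in \cite[Section~6]{R1}. The estimate for the mass near a boundary is of the kind found in \cite{L}.

\begin{lemma}\label{finite}
If $p_1>s_1$ and $p_2>s_2$, then $N_n$ is finite for all $n$.
\end{lemma}

\begin{proof}
Let $a<a+\Delta$ be consecutive points of an optimal set of $n$-means, and let $x$ be their midpoint. Deleting one of them shows that $\Delta\ge\Delta_0:=\sqrt{V_{n-1}}-\sqrt{V_n}>0$. For $r<\Delta_0/2$, transfer the mass $\nu:=P([x-r,x])$ to the right region. This costs at most $2\Delta r\nu$, and moving the right point to the new mean of its region then saves at least $\nu^2\Delta^2/4$. Hence $\nu\le8r/\Delta_0$. By symmetry, $P([x-r,x+r])\le16r/\Delta_0$.

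Choose $\beta<1$ with $p_i\ge s_i^\beta$ for $i=1,2$. An interval of radius $r\le1$ centered in $\supp P$ has measure at least $cr^\beta$, with $c>0$ fixed. So the distance from $x$ to $\supp P$ has a positive lower bound depending only on $n$ and $P$. Thus $x$ lies in one of finitely many gaps of the Cantor set, and only finitely many cuts are possible.
\end{proof}

The next lemma is a form of the usual splitting of large optimal sets of a self-similar measure (compare \cite[Section~14]{GL1}).

\begin{lemma}\label{split}
There is a $\lambda_0>0$ such that, for $\lambda<\lambda_0$, the $\lambda$-optimal partitions correspond bijectively to the pairs consisting of a $(\lambda/w_1)$-optimal and a $(\lambda/w_2)$-optimal partition. The numbers of cells add.
\end{lemma}

\begin{proof}
As $\lambda\to0$, the distortion error of the optimal sets belonging to $R_\lambda$ tends to zero. The endpoints $s_1$ and $1-s_2$ of the first gap lie in $\supp P$. So, for small $\lambda$, each of them is at distance less than $\frac12(1-s_1-s_2)$ from every such set. They then have no common nearest point, and so $p_1$ is a cut. A partition with the cut $p_1$ consists of two arbitrary partitions $\pi_1,\pi_2$, rescaled to $(0,p_1)$ and $(p_1,1)$. Its error is $w_1e(\pi_1)+w_2e(\pi_2)$, and the two parts are minimized separately.
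\end{proof}

\begin{theorem}\label{Th5}
Let $P$ be a Cantor distribution, and put $M_n:=\max_{k\le n}N_k$.
\begin{itemize}
\item[(i)] There is a $c>0$ such that $\log M_n\ge cn/\sqrt{\log n}$ for all large $n$.
\item[(ii)] Suppose that all $N_n$ are finite. If $\log w_1/\log w_2$ is irrational and the rows of all but finitely many runs begin and end with $1$, then $\log M_n\asymp n/\sqrt{\log n}$ for large $n$. Otherwise, $\log M_n\asymp n$ for large $n$.
\item[(iii)] If all $N_n$ are finite, then the zeros of all the row polynomials of $P$ together form a finite set of negative numbers.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Lambda$ be the set of leaves of a finite binary tree of words, in which each internal node $\sigma$ has both children and satisfies $\lambda/w_\sigma<\lambda_0$. By Lemma~\ref{split},
\begin{equation}\label{prod}
R_\lambda=\sum_{\sigma\in\Lambda}R_{\lambda/w_\sigma},\qquad Z_\lambda=\prod_{\sigma\in\Lambda}Z_{\lambda/w_\sigma},
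\end{equation}
where the second formula applies when the $N_n$ are finite. Any finite set of words with $\lambda/w_\sigma<\lambda_0$, none a prefix of another, is contained in such a $\Lambda$.

For $0<w<1$, let $\Lambda(w)$ consist of the words with $w_\sigma\le w$ which have no proper prefix with this property. On $\Lambda(w)$ we have $w_\sigma\asymp w$ and $\sum q_\sigma=1$, so $\card\Lambda(w)\asymp w^{-t}$. For $\lambda<\lambda_0$, we can use $\Lambda=\Lambda(\lambda/\lambda_0)$ in \eqref{prod}. Only runs $R_\mu$ with $\mu\ge\lambda_0$ then occur on the right. Their elements are at most $1+V_1/\lambda_0$, so there are finitely many of them. Therefore,
\begin{equation}\label{size}
n\asymp\lambda^{-t}\qquad\text{for }n\in R_\lambda\text{ and }\lambda<\lambda_0.
\end{equation}
If all $N_n$ are finite, we also get $\log M_n=O(n)$, and (iii) follows from Theorem~\ref{Th1}.

To prove (i), choose $\mu<\lambda_0$ among the differences $V_n-V_{n+1}$, so that $\card R_\mu\ge2$. For $k\ge1$, put $a:=\lfloor q_1k\rfloor$ and $\lambda^{(k)}:=\mu w_1^aw_2^{k-a}$. There are $\binom ka$ words of length $k$ with $a$ letters $1$, and each satisfies $\lambda^{(k)}/w_\sigma=\mu$. By \eqref{prod} and Stirling's formula,
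\[d:=\card R_{\lambda^{(k)}}-1\ge\binom ka\asymp(\lambda^{(k)})^{-t}k^{-1/2}.\]
By Theorem~\ref{Th1}(ii), the row of this run has an entry at least $2^d/(d+1)$. The ratio $\lambda^{(k+1)}/\lambda^{(k)}$ is $w_1$ or $w_2$, so (i) follows from \eqref{size}.

Now let all $N_n$ be finite, and suppose that both conditions in (ii) hold. For small $\lambda$, the lowest coefficient of $Z_\lambda$ is $1$, and so the same is true of each factor in \eqref{prod} with $\Lambda=\Lambda(\lambda/\lambda_0)$. Hence a factor is a power of $z$, unless $\lambda/w_\sigma$ is one of the finitely many differences $V_n-V_{n+1}\ge\lambda_0$. By irrationality, the value of $w_\sigma$ determines the length $k\asymp\log(1/\lambda)$ of $\sigma$ and its number $a$ of letters $1$. Since $\binom kaq_1^aq_2^{k-a}=O(k^{-1/2})$ uniformly in $a$, we obtain
\[\log Z_\lambda(1)=O\big(\lambda^{-t}/\sqrt{\log(1/\lambda)}\big).\]
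With \eqref{size} and (i), this gives $\log M_n\asymp n/\sqrt{\log n}$.

Finally, suppose that one of the two conditions fails, and let $E:=\{\mu\in(0,\lambda_0):Z_\mu(1)\ge2\}$. This set is nonempty. If $\log w_1/\log w_2$ is rational, then $w_\sigma$ takes a bounded number of values on $\Lambda(w)$. If the condition on the rows fails, then some $R_\mu$ with $\mu<\lambda_0$ has an endpoint $n$ with $N_n\ge2$. As $R_{\mu'}=\{n\}$ for all $\mu'$ close to $\mu$ on one side, $E$ then contains an interval. In both cases, the pigeonhole principle gives, for each small $w$, a $\lambda\asymp w$ such that $\lambda/w_\sigma\in E$ for at least a fixed proportion of the words in $\Lambda(w)$. By \eqref{prod}, $\log Z_\lambda(1)\ge cw^{-t}$ with $c>0$ fixed. By \eqref{size}, the elements of $R_\lambda$ are $O(w^{-t})$. Hence $\log M_n\asymp n$.
\end{proof}

\begin{remark}
For the distribution of \cite{R1}, we have $w_1=\frac1{64}$ and $w_2=\frac3{16}$, so $\log w_1/\log w_2$ is irrational. According to \cite[Theorem~3.8]{R1}, its optimal sets are exactly those obtained by repeatedly splitting an interval with the largest $w_\sigma$, so that its rows are rows of Pascal's triangle. Its table therefore continues with $\log M_n\asymp n/\sqrt{\log n}$, the slowest order possible for a Cantor distribution. For the counterexample of \cite{R1}, where $s_1=s_2=\frac7{16}$ and $p_1=\frac12$, Lemma~\ref{finite} and Theorem~\ref{Th5} give $\log M_n\asymp n$.
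\end{remark}

\begin{remark}
The bell shape of Pascal's triangle also survives when all $N_n$ are finite. By Theorem~\ref{Th5}(iii), a row with $d+1$ entries, divided by its sum, is the distribution of a sum of $d$ independent Bernoulli variables with parameters in a fixed finite subset of $(0,1)$. So it is asymptotically normal as $d\to\infty$. This way of using real zeros is due to Harper \cite{H}. We do not know whether $N_n$ is finite for every Cantor distribution.
\end{remark}

\section{Finitely supported distributions and the Golden ratio}\label{sec7}

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

\begin{prop}\label{fib}
If the support of $P$ consists of $L$ points of $\R$, then $\sum_{n\in R_\lambda}N_n\le F_{L+1}$ for every $\lambda>0$. Equality holds for the uniform distribution on $\{1,\dots,L\}$ and $\lambda=\frac1{2L}$.
\end{prop}

\begin{proof}
The graph $G_\lambda(P)$ has at most $L+1$ vertices, which we label $0,1,\dots$. Let $f_j$ be the number of paths from $0$ to $j$. Put $r_0:=0$ and $A_j:=\sum_{i=r_j}^jf_i$. Since $r_j\le l_{j+1}\le r_{j+1}\le j$, we have
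\[f_{j+1}\le\sum_{i=r_j}^{r_{j+1}}f_i\le A_j,\qquad A_{j+1}=f_{j+1}+\sum_{i=r_{j+1}}^jf_i\le A_j+f_{r_{j+1}}.\]
As $f_0=A_0=1$, induction gives $f_j\le F_{j+1}$ and $A_j\le F_{j+2}$. This proves the bound.

For the uniform distribution, a cell consisting of $k$ points has
\[e+\lambda=\frac{k^3-k+6}{12L}=\frac k{2L}+\frac{(k-1)(k-2)(k+3)}{12L}.\]
So the $\lambda$-optimal partitions are those whose cells have one or two points. There are $F_{L+1}$ of them.
\end{proof}

\begin{remark}
The largest value of $N_n$, over all distributions on $L$ points of the line and all $n\le L$, thus lies between $F_{L+1}/L$ and $F_{L+1}$. Its $L$th root tends to the Golden ratio $\frac12(1+\sqrt5)$.
\end{remark}

\section{The theorem on real zeros does not hold in the plane}\label{sec8}

Runs and rows are defined in the same way for distributions on $\R^2$ with the Euclidean distance. In this section, $P$ is the uniform distribution on the five points
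\[A=(0,0),\quad B=(-1,0),\quad C=(1,1),\quad D=(1,-1),\quad E=\big(-1-\sqrt{11/3},\,0\big).\]

\begin{prop}
For this distribution, $R_{2/5}=\{2,3,4\}$ and $N_2=N_3=N_4=1$. Hence neither (i) nor (ii) of Theorem~\ref{Th1} holds for all distributions on $\R^2$.
\end{prop}

\begin{proof}
Let the cost of a block of points be the sum of their squared pairwise distances, divided by the number of points. Then $5V_n$ is the least total cost of a division of the five points into $n$ blocks, and an optimal set consists of the centroids of such a division. The costs of the pairs are
\[AB:\tfrac12,\quad AC,AD:1,\quad BE:\tfrac{11}6,\quad CD:2,\quad BC,BD:\tfrac52,\]
while $AE$ costs more than $4$, and $CE$ and $DE$ cost more than $8$. The triples $ABC$, $ABD$ and $ACD$ cost $\frac83$, and $BCD$ costs $\frac{14}3$. The triple $ABE$ costs more than $4$, and the other triples containing $E$ cost more than $\frac{16}3$. The block $ABCD$ costs $\frac{19}4$, the other blocks of four points cost more than $6$, and the whole set costs more than $12$.

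From this list, the only best divisions into two, three and four blocks are
\[ACD\,|\,BE,\qquad AB\,|\,CD\,|\,E,\qquad AB\,|\,C\,|\,D\,|\,E,\]
with costs $\frac92$, $\frac52$ and $\frac12$. So $5V_n+2n$ equals $\frac{17}2$ for $n=2,3,4$, and is larger for all other $n$. The row polynomial is $1+z+z^2$. Its zeros are not real, and its middle coefficient is less than $\binom21$.
\end{proof}

\end{document}
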